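\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{The cost of a stable double adjoint for explicit stabilized
integrators on real spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explicit Runge-Kutta methods for stiff optimal control need bounded internal
stages for both the state and the costate. Almuslimani and Vilmart obtained
this linear stability property for Chebyshev methods on an interval. In this
paper we determine its worst-case cost on arbitrary compact sets
$E\subset(-\infty,0]$. If some consistent explicit $s$-stage method is stable
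on $E$, we construct methods of orders one and two with positive weights and
$s\log_2s+\bigo(s)$ stages whose state and costate stages are bounded on $E$
by $1$ and by an absolute constant, respectively. This is optimal: given any
bound on the stages and on the $\ell^1$ norm of the weights, there is such a
set $E$ on which every consistent explicit method needs $s\log_2s-\bigo(s)$
stages. These sets have very thin components. For unions of intervals of
relative width at least $\delta$, the worst-case number of stages is of order
$s\log\min\{s,\log(1/\delta)\}$ when this minimum is large, and it is
$\bigo(s)$ for fixed $\delta$.
\end{abstract}

\section{Introduction}

In this paper, we study how many stages an explicit Runge-Kutta method needs
in order to be stable, together with its discrete adjoint, for stiff optimal
control problems
\begin{equation}\label{eq:P}
\min_u\ \Psi(y(T));\qquad \dot y(t)=f(u(t),y(t)),\quad t\in[0,T];\qquad
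y(0)=y^0,
\end{equation}
where the state $y$ and the control $u$ are finite dimensional and $f,\Psi$
are smooth.

When \eqref{eq:P} is discretized by a Runge-Kutta method, the discrete
optimality conditions prescribe a second Runge-Kutta method for the costate
\cite{Hager00,BL06}. Written backward in time, it is called the \emph{double
adjoint} by Almuslimani and Vilmart \cite{AV21}. They showed that the two
methods have the same stability function, but that their internal stages can
behave very differently. The stages of the double adjoint of ROCK2
\cite{AbM01} are very large. For the undamped Chebyshev method and for a
reformulation of the undamped RKC method \cite{HoS80}, they are bounded by
$1$ on the whole stability interval \cite[Theorem 3.6]{AV21}. For these two
methods, a stable double adjoint costs no additional stage.

An interval can be a poor enclosure of the spectrum. Singularly perturbed
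problems, such as the first test problem of \cite{AV21}, have large spectral
gaps. For initial value problems, gaps can reduce the number of stages from
the square root of the stiffness to its logarithm \cite{GK03,EJL03}, and
stability polynomials can be adapted to a given spectrum \cite{KA12,LT26}. We
ask how far the result of \cite{AV21} extends in this direction. If $s$
stages suffice for stability on a compact set $E\subset(-\infty,0]$, how many
are needed to bound the stages of both the method and its double adjoint on
$E$?

The closest earlier results that we know concern intervals. Lebedev and
Finogenov \cite{LF71} ordered the steps of the Chebyshev iteration so that
the partial products from one end are bounded by $1$, and those from the
other end by the condition number; see \cite{AGZ21} for refinements. Scieur
et al.\ \cite{SBGP22} showed that differentiating such an iteration involves
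the derivative of its polynomial, which can be large. This derivative is also
the source of our lower bounds.

We show that the answer, in the worst case over $E$, is $s\log_2s+\bigo(s)$.
The upper bound is attained with positive weights, at order one with stages
bounded by $1$ (Theorem \ref{th:one}) and at order two with stages bounded by
an absolute constant (Theorem \ref{th:two}). The lower bound (Theorem
\ref{th:lower}) applies to all consistent explicit Runge-Kutta methods whose
stages and sum $\sum_i|b_i|$ of absolute weights obey a prescribed bound, on
which $E$ is allowed to depend. Bounding the state stages alone never
requires more than $s$ stages, so the logarithm is due to the costate. The
extremal sets consist of very thin bands, and this is unavoidable. For bands
of relative width at least $\delta$, the worst-case factor is of order
$\log\min\{s,\log(1/\delta)\}$ when this minimum is large, and it is bounded
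otherwise (Theorem \ref{th:thick}). As in \cite{AV21}, stability refers
throughout to the linear test equation.

The plan of the paper is the following. Section \ref{sec:pre} contains the
definitions and two lemmas on stability polynomials. In Section
\ref{sec:main}, we construct the methods and prove the lower bound. Section
\ref{sec:thick} treats bands of given relative width, and Section
\ref{sec:ex} gives two examples.

\section{Preliminaries}\label{sec:pre}

\subsection{Discretization, double adjoint, and internal stability}

Consider an explicit Runge-Kutta method with $n$ stages, stepsize $h$, matrix
$A=(a_{ij})$ and weights $b_i\neq0$. Its double adjoint has the same weights
and the matrix $\tilde A$ with entries $\tilde a_{ij}=b_ja_{ji}/b_i$. Up to
order two, the order conditions for \eqref{eq:P} are the classical ones
\cite{Hager00}, \cite[Theorem 2.1]{AV21}: order one (consistency) means
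$\sum_ib_i=1$, and order two means in addition
$\sum_{i,j}b_ia_{ij}=\frac12$.

For $\dot y=\lambda y$ and $z=h\lambda$, the stability function and the
vectors of internal stages of the two methods are
\[
R(z)=1+zb^TP(z),\qquad P(z)=(I-zA)^{-1}\one,\qquad
\tilde P(z)=(I-z\tilde A)^{-1}\one,
\]
where $\one=(1,\dots,1)^T$. We call a real polynomial $R$ \emph{consistent}
if $R(0)=R'(0)=1$.

\begin{definition}
A \emph{spectrum} is a compact set $E\subset(-\infty,0]$. It is
\emph{$s$-admissible} if some consistent polynomial of degree at most $s$ has
modulus at most $1$ on $E$. A consistent explicit method is \emph{doubly
stable on $E$ with bound $M$} if $\sum_i|b_i|\le M$ and
\[
|R(z)|\le1,\qquad |P_i(z)|\le M,\qquad |\tilde P_i(z)|\le M
\qquad (z\in E,\ 1\le i\le n).
\]
\end{definition}

For positive weights, $\sum_i|b_i|=1$. The next identity is the usual adjoint
formula for a gradient, applied to the test equation.

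\begin{proposition}\label{prop:der}
We have $R'=\sum_ib_i\tilde P_iP_i$. In particular, double stability on $E$
with bound $M$ implies $|R'|\le M^3$ on $E$.
\end{proposition}
\begin{proof}
Since $\tilde A=\operatorname{diag}(b)^{-1}A^T\operatorname{diag}(b)$, the
entries of $b^T(I-zA)^{-1}$ are $b_i\tilde P_i(z)$. Moreover
$R'(z)=b^T(I-zA)^{-2}\one$.
\end{proof}

We shall also use Bernstein's lemma \cite[Chap.~4]{DL93} for the ellipse
$|t|+|t-1|\le3$, which contains the unit disc and has parameter $3+\sqrt8<6$.
For any polynomial $Q$ of degree at most $n$, it gives
\begin{equation}\label{eq:bern}
\max_{t\in\mathbb C,\,|t|\le1}|Q(t)|\le6^n\max_{0\le t\le1}|Q(t)|.
\end{equation}
By Cauchy's inequalities, the coefficients of $Q$ obey the same bound.

\subsection{Stability polynomials on a real spectrum}

For steps $\tau_1\ge\dots\ge\tau_s\ge0$, let $S(z)=\prod_j(1+\tau_jz)$. For
$x=-z\ge0$, put
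\[
\alpha_j=\log|1-\tau_jx|,\qquad k=\#\{j:\tau_jx>2\},\qquad
V=V(x)=\sum_{j\le k}\alpha_j.
\]
Then $\alpha_1\ge\dots\ge\alpha_k>0$, and $\alpha_j\in[-\infty,0]$ for $j>k$.
The function $V(x)$ is nondecreasing. We use the conventions $0^0=1$ and
$0\cdot\infty=0$. A vector $m=(m_1,\dots,m_s)$ of nonnegative integers is
called \emph{balanced} if
\[
m_j\ge\frac{m_1+\dots+m_{j-1}}{j-1},\qquad j=2,\dots,s.
\]

\begin{lemma}\label{lem:comp}
Let $|S(-x)|\le1$, let $m$ be a vector of nonnegative integers, and put
$\mu=\max_{1\le l\le k}(m_1+\dots+m_l)/l$, with $\mu=0$ if $k=0$. Then
$\sum_{j\le k}m_j\alpha_j\le\mu V$. If $m_j\ge\mu$ for all $j>k$, and in
particular if $m$ is balanced, then
\begin{equation}\label{eq:prod}
\prod_{j=1}^s|1-\tau_jx|^{m_j}\le1.
\end{equation}
\end{lemma}
\begin{proof}
The first inequality follows by summation by parts, because
$\alpha_1,\dots,\alpha_k$ are positive and nonincreasing. The hypothesis on
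$S$ says that $\sum_{j>k}|\alpha_j|\ge V$. Hence
$\sum_{j>k}m_j|\alpha_j|\ge\mu V$, which gives \eqref{eq:prod}. If $m$ is
balanced, its running averages are nondecreasing, so $m_j\ge\mu$ for $j>k$.
\end{proof}

The next proof moves zeros in the way that is customary for Chebyshev
extremal problems. The harmonic function used at its end is familiar from the
theory of Hill's equation \cite{MO75}.

\begin{lemma}\label{lem:normal}
Let $E$ be $s$-admissible. There are at most $s$ positive steps
$\tau_1>\tau_2>\cdots$ with sum $1$ such that $|S|\le1$ on $E$, and such that
$|S|\ge1$ at some point between any two consecutive zeros of $S$. They
satisfy $\tau_j\le4/j^2$.
\end{lemma}
\begin{proof}
Write an admissible polynomial as $\prod_{j=1}^s(1+\omega_jz)$, where
$\omega_j\in\mathbb C$ and $\sum_j\omega_j=1$. Put
$g_j=\max\{\operatorname{Re}\omega_j,0\}$, numbered in decreasing order. Then
$|1-g_jx|\le|1-\omega_jx|$ for $x\ge0$, and $\sum_jg_j\ge1$. The vectors
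$(0,\dots,0,1,\dots,1)$ are balanced, so each $S_l=\prod_{j>l}(1+g_jz)$ is
bounded by $1$ on $E$. So is each convex combination
$(1-t)S_l+tS_{l-1}=(1+tg_lz)S_l$, and one of these is consistent. Thus the
set of $\tau\in[0,1]^s$ with $\sum_j\tau_j=1$ and $|S|\le1$ on $E$ is
nonempty. It is compact, and we take a point of it that maximizes
$\sum_j\tau_j^2$. We discard its zero entries and sort the others.

Suppose that $|S(-x)|<1$ on $[1/\tau_j,1/\tau_{j+1}]$, an interval that may
be a single point. Replace $(\tau_j,\tau_{j+1})$ by
$(\tau_j+\varepsilon,\tau_{j+1}-\varepsilon)$ with $\varepsilon>0$ small.
This subtracts a small positive multiple of $x^2$ from
$(1-\tau_jx)(1-\tau_{j+1}x)$. On a fixed open neighborhood of the interval,
$|S(-x)|<1$ persists. On the rest of $-E$, which is compact, the quadratic
factor decreases and stays positive. The constraints therefore still hold,
while $\sum_j\tau_j^2$ has increased. This contradiction shows that the zeros
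are simple and are separated by points where $|S|\ge1$.

By the intermediate value theorem, all roots of $S(z)=y$ lie in $(-\infty,0]$
for $-1<y<1$, and by continuity also for $y=\pm1$. Hence
$S(\zeta^2)\notin[-1,1]$ for $\operatorname{Re}\zeta>0$. Composing with the
Green function $\log|w+\sqrt{w^2-1}|$ of $\mathbb C\setminus[-1,1]$ gives a
positive harmonic function $v(\zeta)$ on this half-plane. For $t>0$ we have
$v(t)=\operatorname{arccosh}S(t^2)$. By Harnack's inequality $v(t)/t$ is
nonincreasing, and its limit at $0$ is $\sqrt2$. Thus
$\log S(t^2)\le\sqrt2\,t$. Taking $t^2=4/\tau_j$ yields
$j\log5\le\sqrt{8/\tau_j}$, whence $\tau_j\le4/j^2$.
\end{proof}

From now on, $\tau_j$ denotes the steps of Lemma \ref{lem:normal}. All our
upper bounds increase with $s$, so we may assume that there are exactly $s$
of them.

\section{Doubly stable methods for optimal control}\label{sec:main}

\subsection{Double adjoint of a composition of Euler steps}

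Let $g_1,\dots,g_n>0$, and put $H=\sum_ig_i$ and $G=\sum_{j<i}g_ig_j$.
Omitting the stage controls from the notation, define
\[
Y_1=y,\qquad Y_{i+1}=Y_i+g_ihf(Y_i),\qquad \Delta(y)=Y_{n+1}-y.
\]
We consider two methods, with $n$ and $2n$ stages and positive weights,
\begin{align}
y_1&=y_0+\frac1H\Delta(y_0),\label{eq:m1}\\
y_1&=y_0+\frac1{2H}\Big(\Delta(y_0)+\Delta\big(y_0+\gamma\Delta(y_0)\big)\Big),
\qquad\gamma=\frac{H-2G}{H^2}.\label{eq:m2}
\end{align}
The final averaging with $y_0$ is borrowed from the RKC formulation of
\cite{AV21}.

\begin{proposition}\label{prop:euler}
Assume that $H\ge1$ and that
\begin{equation}\label{eq:ps}
\prod_{l\le i}|1+g_lz|\le1,\qquad\prod_{l\ge i}|1+g_lz|\le1
\qquad(z\in E,\ 1\le i\le n).
\end{equation}
Then \eqref{eq:m1} has order one and is doubly stable on $E$ with bound $1$,
and \eqref{eq:m2} has order two and is doubly stable on $E$ with bound $3$.
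In both cases $\|A\|_\infty,\|\tilde A\|_\infty\le2H$.
\end{proposition}
\begin{proof}
Put $\zeta=\prod_l(1+g_lz)-1$, so that $\zeta\in[-2,0]$ on $E$. For
\eqref{eq:m1} we have $b_i=g_i/H$ and $a_{ij}=g_j$ for $j<i$. Hence
$\tilde a_{ij}=g_j$ for $j>i$, and
\[
P_i=\prod_{l<i}(1+g_lz),\qquad\tilde P_i=\prod_{l>i}(1+g_lz),\qquad
R=1+\zeta/H.
\]
This proves the claims for \eqref{eq:m1}. Denoting its two matrices by $A_0$
and $\tilde A_0$, we have for \eqref{eq:m2}
\[
A=\begin{pmatrix}A_0&0\\ \gamma\one g^T&A_0\end{pmatrix},\qquad
\tilde A=\begin{pmatrix}\tilde A_0&\gamma\one g^T\\0&\tilde A_0\end{pmatrix},
\qquad b=\frac1{2H}\begin{pmatrix}g\\g\end{pmatrix}.
\]
Thus $\sum_{i,j}b_ia_{ij}=(2G+\gamma H^2)/(2H)=\frac12$. From
$0\le2G\le H^2$ we get $1/H-1\le\gamma\le1/H$, so $|\gamma|\le1$. Every stage
is one of the above products, multiplied by $1$ or by $1+\gamma\zeta$, and is
therefore bounded by $3$. Finally $R=1+(\zeta/H)(1+\gamma\zeta/2)$ with
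$0\le1+\gamma\zeta/2\le2-1/H$, which gives $1\ge R\ge2(1-1/H)^2-1\ge-1$.
\end{proof}

We describe sequences of steps by words in the letters $1,\dots,s$, where the
letter $j$ stands for $\tau_j$. A word is called balanced if its vector of
letter counts is balanced.

\begin{remark}
All prefixes of the word $s\cdots21$ are balanced. By Lemma \ref{lem:comp},
every $s$-admissible spectrum thus has a stable $s$-stage method with
positive weights and $|P_i|\le1$. Its double adjoint, however, begins with
the largest step.
\end{remark}

\subsection{Method of order one}

Define
\begin{equation}\label{eq:N}
N_s=\sum_{j=1}^s\big(1+\lceil\log_2j\rceil\big)
=s\big(1+\lceil\log_2s\rceil\big)-2^{\lceil\log_2s\rceil}+1.
\end{equation}
Then $N_s=s\log_2s+\bigo(s)$, and $N_s=s\log_2s+1$ if $s$ is a power of two.
For $d=2^l$ we have $N_d/d=l+1/d$, and for $2^{l-1}<d<2^l$ we have
$N_d/d=l+1-(2^l-1)/d\in(l-1,l]$. Therefore
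\begin{equation}\label{eq:ceil}
\lceil N_d/d\rceil=\lceil\log_2(d+1)\rceil,\qquad d\ge1.
\end{equation}

\begin{theorem}\label{th:one}
For every $s$-admissible spectrum $E$, there is an explicit method of order
one, with positive weights and at most $N_s$ stages, that is doubly stable on
$E$ with bound $1$.
\end{theorem}

The construction is contained in the following lemma.

\begin{lemma}\label{lem:word}
There is a word $w_s$ in which each letter $j\le s$ occurs
$1+\lceil\log_2j\rceil$ times, and all of whose prefixes and suffixes are
balanced.
\end{lemma}
\begin{proof}
Let $w_1=1$. Cut $w_d$ from the left into blocks of length $d$, the last one
being possibly shorter. Obtain $w_{d+1}$ by writing the letter $d+1$ before
each block and after the last one. For instance,
\[
w_2=212,\qquad w_3=321323,\qquad w_4=432143234.
\]
The new letter occurs $1+\lceil N_d/d\rceil$ times, which is the required
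number by \eqref{eq:ceil}. A prefix or suffix with $a$ old letters meets at
least $a/d$ blocks, and so contains at least $a/d$ new letters. Its old
letters form a prefix or suffix of $w_d$, which is balanced by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:one}]
The steps given by $w_s$ satisfy \eqref{eq:ps} by Lemma \ref{lem:comp}, and
$H\ge\sum_j\tau_j=1$. We apply Proposition \ref{prop:euler}.
\end{proof}

\begin{remark}
The repetitions do not produce large coefficients. Since $\tau_j\le4/j^2$,
\begin{equation}\label{eq:H}
H=\sum_j\big(1+\lceil\log_2j\rceil\big)\tau_j
=1+\sum_{l\ge0}\sum_{j>2^l}\tau_j\le1+\sum_{l\ge0}\min\{1,2^{2-l}\}=5.
\end{equation}
\end{remark}

\subsection{Method of order two}

With the word $w_s$, method \eqref{eq:m2} has order two, $2N_s$ stages, and
bound $3$. The factor $2$ in the leading term can be removed at the price of
larger constants.

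\begin{theorem}\label{th:two}
There is an absolute constant $M_0$ with the following property. For every
$s$-admissible spectrum $E$, there is an explicit method of order two, with
positive weights and at most $N_s+48s$ stages, that is doubly stable on $E$
with bound $M_0$.
\end{theorem}
\begin{proof}
Let $v_1$ consist of $24$ letters $1$, and mark two adjacent ones. Obtain
$v_2$ by adding $24$ letters $2$ at each end. For $d\ge2$, obtain $v_{d+1}$
from $v_d$ as in Lemma \ref{lem:word}, except that a block which would end
between the marked letters is shortened by one. All prefixes and suffixes
remain balanced, and the marked letters remain adjacent. The letter $d+1$
occurs at most $1+\lceil(|v_d|+1)/d\rceil$ times. By induction and
\eqref{eq:ceil}, $|v_d|+1\le N_d+48d$, and the letter $j$ occurs at most
$49+\lceil\log_2j\rceil$ times. Since the word is balanced, each letter
occurs at least $24$ times.

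In $v_s$, let the letter $1$ stand for the step $g=\tau_1/2$, and the letters
$j\ge2$ for $\tau_j$. By \eqref{eq:H}, $12\le H\le53$. All steps are at most
$1$, so $2G\ge H^2-H$, and $\Gamma=G-H/2$ lies in $[0,H^2/2]$. Let $i,i+1$ be
the marked positions. In the tableau of \eqref{eq:m1}, replace the single
entry $a_{i+1,i}=g$ by $g-\Gamma/g$. The new method has order two, because
$(G-\Gamma)/H=\frac12$. As $b_i=b_{i+1}$, its double adjoint is given by the
same construction for the reversed word.

Fix $x$ with $-x\in E$, and put $\rho=\max\{1,|1-\tau_1x|\}$. The letter
counts of any prefix or suffix satisfy
\begin{equation}\label{eq:rho}
\rho^{m_1}\prod_{j\ge2}|1-\tau_jx|^{m_j}\le1.
\end{equation}
This is \eqref{eq:prod} if $\tau_1x>2$, and otherwise every factor is at most
$1$. Since $\sum_{j>8}\tau_j\le\frac12$, we have $\tau_1\ge1/16$, and so
$x\le32\rho$. Each stage is a product over a prefix or a suffix. In this
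product, an unmarked letter $1$ contributes $|1-gx|\le\rho$. The marked
letters contribute $1-(g-\Gamma/g)x$ if one of them is present, and
$(1-gx)^2-\Gamma x^2$ if both are. These factors are bounded by $M_0\rho$ and
$M_0\rho^2$ for an absolute constant $M_0\ge1$. By \eqref{eq:rho}, all stages
are bounded by $M_0$.

It remains to bound $R(-x)=1+(W-1)/H$, where $W=((1-gx)^2-\Gamma x^2)W_0$ and
$W_0$ is the product over the unmarked letters. If $\tau_1x\ge1$, then
$|1-gx|\le\rho/2$, and \eqref{eq:rho} gives
$|W|\le(1+1024\,\Gamma)2^{-22}<1$. If $\tau_1x<1$, all Euler factors lie in
$[0,1]$, and $0\le W_0\le e^{-(H-1)x}$. Then
\[
1\ge W\ge-\frac{H^2}2x^2e^{-(H-1)x}\ge-\frac{2H^2}{e^2(H-1)^2}\ge-1.
\]
In both cases $|R(-x)|\le1$.
\end{proof}

\subsection{Lower bound on the number of stages}

We now show that, in the worst case, no method can save more than $s-1$
stages over Theorem \ref{th:one}, however large the prescribed bound is.

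\begin{theorem}\label{th:lower}
Let $s\ge2$ and $M\ge1$. There is an $s$-admissible spectrum $E$, a union of
$s$ intervals, such that every consistent polynomial with $|R|\le1$ and
$|R'|\le M^3$ on $E$ has degree at least $N_s-s+1$. In particular, every
method that is doubly stable on $E$ with bound $M$ has at least $N_s-s+1$
stages.
\end{theorem}

Let $0=\ell_1<\ell_2<\dots<\ell_q$ with $\ell_{j+1}-\ell_j\ge2$, and put
\[
L_j=e^{\ell_j},\qquad U_j=\sum_{i=1}^{j-1}(\ell_j-\ell_i),\qquad
\varphi(x)=x\prod_{j=2}^q(1-x/L_j).
\]
Let $I_1=[0,1]$. For $j\ge2$, let $I_j$ be the closed interval of length
$L_je^{-U_j}\le1$ with endpoint $L_j$ on which $\varphi\ge0$. On $I_j$ we
have $x\le2L_j$, and the factor of $\varphi$ with index $i$ is bounded by
$L_j/L_i$ for $i<j$, by $e^{-U_j}$ for $i=j$, and by $1$ for $i>j$. Hence
\begin{equation}\label{eq:phi}
0\le\varphi\le2\quad\text{on }I_1\cup\dots\cup I_q.
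\end{equation}
The following lemma says that the zeros near the lower bands force further
zeros near the higher ones.

\begin{lemma}\label{lem:zeros}
Let $F$ be a polynomial of degree $n$ with $F(0)=0$, $F'(0)=1$, and
$|F|,|F'|\le B$ on $I_2\cup\dots\cup I_q$, where $B\ge1$. Assume that
$K=4n+\log B<\ell_2$. Let $n_j$ be the number of zeros of $F$, with
multiplicity, in the disc $\mathcal D_j=\{|x-L_j|<L_j/2\}$. Then
$n\ge1+\sum_{j=2}^qn_j$ and, for $j=2,\dots,q$,
\begin{equation}\label{eq:zeros}
n_j\ge1,\qquad(n_j-1)U_j+K\ge\Sigma_j:=\sum_{i=2}^{j-1}n_i(\ell_j-\ell_i).
\end{equation}
\end{lemma}
\begin{proof}
The discs are disjoint and do not contain $0$, which gives the first claim.
Fix $j$, and write $x=L_j(1+t)$ and $F=x\prod_a(1-x/x_a)=\sum_lf_lt^l$.
Factor $F=Q\hat Q$, where $Q$ is the product over the zeros in
$\mathcal D_j$. The coefficient of $t^{n_j}$ in $Q$ has modulus at least
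$(2/3)^{n_j}$.

Let $|t|\le\frac14$ and $x_a\notin\mathcal D_j$. Then
$|x-x_a|\ge\max\{L_j/4,\,|x_a|-5L_j/4\}$, so $|1-x/x_a|\ge\frac16$. If
$x_a\in\mathcal D_i$ with $i<j$, we even have $|1-x/x_a|\ge L_j/(6L_i)$.
Together with $|x|\ge L_j/6$, this gives
$|\hat Q|\ge6^{n_j-n}L_je^{\Sigma_j}$ for $|t|\le\frac14$. We bound the
Taylor coefficients of $1/\hat Q$ by Cauchy's inequalities, and compare the
coefficients of $t^{n_j}$ in $Q=F/\hat Q$. The result is
\begin{equation}\label{eq:cauchy}
L_je^{\Sigma_j}\le\Big(\frac32\Big)^{n_j}6^{n-n_j}
\sum_{l=0}^{n_j}4^{n_j-l}|f_l|\le\frac43\,6^n\max_{l\le n_j}|f_l|.
\end{equation}
We have $|f_0|\le B$, so $n_j=0$ would give $\ell_j\le K$, which is excluded.
Next, $|dF/dt|\le BL_j$ on an interval of length $e^{-U_j}$ with endpoint
$t=0$. By \eqref{eq:bern}, $|f_l|\le6^{n-1}BL_je^{(l-1)U_j}$ for $l\ge1$.
Inserting this into \eqref{eq:cauchy} and using $36<e^4$ proves
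\eqref{eq:zeros}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Take $q=s$ and $B=2M^3$, and choose $\ell_j>N_s\ell_{j-1}+4N_s+\log B$ for
$j\ge2$. By \eqref{eq:phi}, the polynomial $1-\varphi(-z)$ shows that
$E=-(I_1\cup\dots\cup I_s)$ is $s$-admissible.

Let $R$ be as in the statement. We may assume that its degree $n$ is at most
$N_s$, and we apply Lemma \ref{lem:zeros} to $F(x)=1-R(-x)$. Put
$T_j=\sum_{i=2}^{j-1}n_i\le N_s$. Since $U_j\le(j-1)\ell_j$,
\[
(n_j-1)(j-1)\ell_j\ge T_j\ell_j-N_s\ell_{j-1}-K>(T_j-1)\ell_j.
\]
By integrality, $n_j\ge1+\lceil T_j/(j-1)\rceil$. If
$n_i\ge\lceil\log_2i\rceil$ for $2\le i<j$, then $T_j\ge N_{j-1}-(j-1)$, and
\eqref{eq:ceil} gives
$n_j\ge\lceil N_{j-1}/(j-1)\rceil=\lceil\log_2j\rceil$. By induction,
\[
n\ge1+\sum_{j=2}^s\lceil\log_2j\rceil=N_s-s+1.
\]
The last assertion follows from Proposition \ref{prop:der}.
\end{proof}

\section{Spectra with bands of given relative width}\label{sec:thick}

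For $0<\delta\le1$, we call a spectrum \emph{$\delta$-thick} if it is a union
of intervals $[-b,-a]$ with $b-a\ge\delta b$.

\begin{theorem}\label{th:thick}
Put $\kappa=\min\{s,\log(1/\delta)\}$. There are absolute constants $c,C>0$
such that the following holds.
\begin{enumerate}
\item[(i)] For every $\delta$-thick $s$-admissible spectrum $E$, there are
explicit methods of orders one and two, with positive weights and at most
$Cs\log(2+\kappa)$ stages, that are doubly stable on $E$ with bounds $1$ and
$3$, respectively.
\item[(ii)] For every $M\ge1$ there is $\kappa_0(M)$ such that, if
$\kappa\ge\kappa_0(M)$, some $\delta$-thick $s$-admissible spectrum requires
at least $cs\log\kappa$ stages for double stability with bound $M$.
\end{enumerate}
\end{theorem}

\subsection{Construction of the methods}

We distribute the small steps by means of an equidistributed sequence, an
idea used for Richardson's iteration in \cite{FR88}. This works because, on a
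thick spectrum, the bound $|S|\le1$ cannot be due to a few very small
factors.

\begin{lemma}\label{lem:trunc}
For every $x>0$, we have $\#\{j:\tau_jx>3/2\}\le1+6V$. If $E$ is
$\delta$-thick, $-x\in E$, $V\ge1$, and $D\ge D_0:=14+\log(1/\delta)$, then
\begin{equation}\label{eq:trunc}
\sum_{j>k}\min\{|\alpha_j|,D\}\ge(1-7/D)V.
\end{equation}
\end{lemma}
\begin{proof}
Put $\xi_j=\tau_jx$. At most $V/\log(5/4)$ indices have $\xi_j\ge9/4$. Let
$J=\{j:3/2<\xi_j<9/4\}$. If $|J|\ge2$, Lemma \ref{lem:normal} gives a point
$y\in(4x/9,2x/3)$ with $|S(-y)|\ge1$. For $j\in J$ we have
$|1-\tau_jy|\le\frac12$, so $|J|\log2\le V(y)\le V(x)$. The first claim
follows, since $1/\log(5/4)+1/\log2<6$.

Put $\eta=e^{-D}\le\delta/2$. For one choice of sign,
$-x(1\pm\eta t)\in E$ for all $t\in[0,1]$. Hence the numbers
$\bar\alpha_j=\int_0^1\log|1-\xi_j(1\pm\eta t)|\,dt$ have a nonpositive sum.
Put $\beta_j=\min\{|\alpha_j|,D\}$ for $j>k$. We distinguish three cases.

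First let $|1-\xi_j|\le\sqrt\eta$, so that $\beta_j\ge D/2$. For real $a,b$,
\[
\int_0^1\log|a+bt|\,dt\ge\log\max\{|a|,|b|\}-2,
\]
because the integral is at least $\log|a|-1$ if $|a|\ge|b|$, and it is always
at least $\log|b|-1-\log2$. As $\eta\xi_j\ge\eta/2$, we obtain
$\bar\alpha_j\ge-\beta_j-3\ge-(1+6/D)\beta_j$.

Next let $|1-\xi_j|>\sqrt\eta$ and $\xi_j\le3/2$. Then
$\beta_j=|\alpha_j|\ge\xi_j/3$ and
\[
\bar\alpha_j\ge\alpha_j+\log(1-\xi_j\sqrt\eta)\ge-(1+6\sqrt\eta)\beta_j
\ge-(1+6/D)\beta_j.
\]

Finally let $\xi_j>3/2$. Then
$\bar\alpha_j\ge\alpha_j+\log(1-3\eta)\ge\alpha_j-6\eta$, where
$\alpha_j=-\beta_j$ if $j>k$. There are at most $7V$ such indices.

Summing gives $(1+6/D)\sum_{j>k}\beta_j\ge(1-42\eta)V\ge(1-1/D)V$, which
implies \eqref{eq:trunc}.
\end{proof}

The discrepancy of the first $N$ points of the sequence $j\sqrt2$ modulo $1$
is $\bigo(N^{-1}\log(N+1))$ \cite[Chap.~2, Theorem 3.4]{KN74}. We only need
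the following consequence. There is an absolute constant $C_0$ such that, for
every bounded interval $\mathcal K$ and every finite set $J$ of consecutive
integers,
\begin{equation}\label{eq:disc}
\Big|\sum_{j\in J}\#\big(\mathcal K\cap(j\sqrt2+\mathbb Z)\big)
-|\mathcal K|\,|J|\Big|\le C_0|J|^{1/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:thick}(i)]
Let $k_0=\lceil C_1D_0^{13}\rceil$, where $C_1$ is a large absolute constant.
Note that $\log\min\{s,k_0\}=\bigo(\log(2+\kappa))$. If $s\le k_0$, we use
the word $w_s$ in Proposition \ref{prop:euler}. Assume now that $s>k_0$, and
put
\[
m_*=1+\lceil\log_2k_0\rceil,\qquad t_j=m_*+1-j^{-1/4}\quad(k_0<j\le s).
\]
On the real line, place the whole word $w_{k_0}$ at $0$, and place the letter
$j>k_0$ at each point of $(j\sqrt2+\mathbb Z)\cap[-t_j,t_j]$. These points
are distinct and nonzero. Reading from left to right gives a word in which
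each letter occurs between $1$ and $2m_*+2$ times. It has the required
length, and $H\ge1$. By Proposition \ref{prop:euler}, it suffices to prove
\eqref{eq:prod} for $-x\in E$ and for the letter counts $m$ of every prefix
and suffix.

Consider a prefix whose last letter is placed at $t$. For $j>k_0$, let
$\theta_j$ be the length of $\mathcal K_j=[-t_j,t_j]\cap(-\infty,t]$. For a
suffix whose first letter is placed at $t$, use $[t,\infty)$ instead. In both
cases $m_j=\#(\mathcal K_j\cap(j\sqrt2+\mathbb Z))$, the intervals
$\mathcal K_j$ increase with $j$, and
\begin{equation}\label{eq:theta}
\theta_j\ge\theta_i+t_j-t_i\qquad
\text{if }j\ge i>k_0\text{ and }\mathcal K_i\neq\emptyset.
\end{equation}
If a letter of $w_{k_0}$ is present, then $\theta_j\ge m_*$ and $m_j\ge m_*$
for all $j>k_0$. In any case $(m_1,\dots,m_{k_0})$ is balanced, with entries
at most $m_*$. Lemma \ref{lem:comp} therefore gives \eqref{eq:prod} if
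$\mu=0$ or $k\le k_0$.

Assume that $\mu>0$ and $k>k_0$. Then $\mathcal K_k\neq\emptyset$, and
$V\ge k/7\ge1$ by Lemma \ref{lem:trunc}. Write $\theta=\theta_k$ and
$\varepsilon=k^{-1/3}$.

\emph{The amplifying factors.} For $j\le k_0<l$ we have $m_j\le\theta_l$. In
particular, the running averages of $m$ up to the index $k_0$ are at most
$\theta$. If $k_0<l\le k$ and $m_1+\dots+m_l>0$, then
$\mathcal K_l\neq\emptyset$, and \eqref{eq:disc} and \eqref{eq:theta} give
\[
\frac{m_1+\dots+m_l}{l}\le\theta_l+C_0l^{-1/2}
\le\theta-(l^{-1/4}-k^{-1/4})+C_0l^{-1/2}\le\theta+C_0k^{-1/2}.
\]
The last step uses $2C_0k_0^{-1/4}\le1$, which holds for $C_1$ large. By
Lemma \ref{lem:comp},
\begin{equation}\label{eq:pos}
\sum_{j\le k}m_j\alpha_j\le(\theta+C_0\varepsilon)V.
\end{equation}

\emph{The damping factors.} Put $\beta_j=\min\{|\alpha_j|,1/\varepsilon\}$
for $j>k$, and $r=\lfloor k/(28D_0)\rfloor$. We apply \eqref{eq:trunc} with
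$D=1/\varepsilon\ge D_0$ and with $D=D_0$, and obtain
\begin{equation}\label{eq:mass}
\sum_{j>k}\beta_j\ge(1-7\varepsilon)V,\qquad
\sum_{j>k+r}\beta_j\ge\frac V2-rD_0\ge\frac V4.
\end{equation}
In particular $k+r<s$. Since $r\ge k/(56D_0)$,
\[
\sigma:=t_{k+r}-t_k\ge\frac r4(2k)^{-5/4}\ge\frac{k^{-1/4}}{600D_0}.
\]
Thus $\sigma/\varepsilon\ge C_1^{1/13}k^{1/156}/600$, whereas
$\theta\le2\log_2k+6$. We can therefore fix $C_1$ so large that
\begin{equation}\label{eq:slack}
\sigma/8\ge(1+7\theta+4C_0^2+C_0)\varepsilon.
\end{equation}
Let $i\in\{k,k+r\}$, and let $J\subset(i,s]$ be a set of consecutive
integers. By \eqref{eq:disc} for $\mathcal K_i$, the inequality
$C_0|J|^{1/2}\le\varepsilon|J|+C_0^2/(4\varepsilon)$, and $m_j\ge0$,
\[
\sum_{j\in J}m_j\ge(\theta_i-\varepsilon)_+|J|-\frac{C_0^2}{4\varepsilon}.
\]
For $0\le a<1/\varepsilon$, the set
$\{j>k:\beta_j>a\}=\{j:|1-\tau_jx|<e^{-a}\}$ consists of consecutive
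integers. We apply the last inequality to its parts in $(k,k+r]$ and in
$(k+r,s]$, and integrate over $a$. By \eqref{eq:theta} and \eqref{eq:slack},
$\theta_{k+r}-\varepsilon\ge(\theta-\varepsilon)_++\sigma/2$. Hence
\begin{align*}
\sum_{j>k}m_j|\alpha_j|
&\ge(\theta-\varepsilon)_+\sum_{j>k}\beta_j
+\frac\sigma2\sum_{j>k+r}\beta_j-\frac{C_0^2}{2\varepsilon^2}\\
&\ge\Big(\theta+\frac\sigma8-(1+7\theta+4C_0^2)\varepsilon\Big)V
\ge(\theta+C_0\varepsilon)V,
\end{align*}
where we used \eqref{eq:mass},
$\varepsilon^{-2}=\varepsilon k\le7\varepsilon V$, and \eqref{eq:slack}.
Together with \eqref{eq:pos}, this proves \eqref{eq:prod}.
\end{proof}

\subsection{Optimality}

We first force a logarithmic loss on a few bands in geometric progression,
and then transfer it to one wide band far from the origin.

\begin{proof}[Proof of Theorem \ref{th:thick}(ii)]
Let $q$ be the largest odd integer not exceeding $\kappa^{1/5}$. Put $B=4M^3$
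and $\ell=4q^2+\log B+1$, and define $\varphi$ and $I_1,\dots,I_q$ as before
with $\ell_j=(j-1)\ell$. Let
\[
\Lambda=2^{s/q-2},\qquad
E=-\big(I_1\cup\dots\cup I_q\cup[\Lambda,2\Lambda]\big).
\]
For fixed $M$ we have $U_q=\bigo(\kappa^{4/5})$, $\ell_q=\bigo(s^{3/5})$, and
$s/q\ge s^{4/5}$. For $\kappa$ large, it follows that $e^{-U_q}/2\ge\delta$,
so that $E$ is $\delta$-thick, and that
\begin{equation}\label{eq:sep}
\sqrt\Lambda\ge8s^2L_q,\qquad\log_2\Lambda\ge s/(2q).
\end{equation}
The polynomial $\varphi(x)(1-x/(2\Lambda))^{s-q}$ takes values in $[0,2]$ on
each $I_j$, by \eqref{eq:phi}. On $[\Lambda,2\Lambda]$ it is nonnegative,
because $q$ is odd, and it is at most $(2\Lambda)^q2^{q-s}=1$. Hence $E$ is
$s$-admissible.

Consider a method that is doubly stable on $E$ with bound $M$, and let $n$ be
the degree of $F(x)=1-R(-x)$. We may assume that $n\le s^2$. Write
$F=F_1F_2$, where $F_2$ is the product of the factors $1-x/x_a$ over the
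zeros with $|x_a|>\sqrt\Lambda$. By \eqref{eq:sep}, $|F_2|\ge\frac34$ and
$|F_2'/F_2|\le1$ on $[0,2L_q]$. Since $|F|\le2$ and $|F'|\le M^3$ on the
bands $I_j$, we get $|F_1|,|F_1'|\le B$ there.

We claim that $\nu=\deg F_1\ge\frac16q\log q$. This is clear if $\nu>q^2$.
Otherwise Lemma \ref{lem:zeros} applies to $F_1$, with $K<\ell$. Put $d_1=0$
and $d_j=n_j-1\ge0$ for $j\ge2$. We divide \eqref{eq:zeros} by $\ell$, and
drop the term $K/\ell<1$ by integrality. This gives
\[
d_j\ge\sum_{i=1}^{j-1}\pi_{ji}d_i+\frac{j-2}j,\qquad
\pi_{ji}=\frac{2(j-i)}{j(j-1)}.
\]
Here $\sum_i\pi_{ji}=1$ and
$\sum_i\pi_{ji}\log(j/i)\le(2/j)\log(j^j/j!)\le2$. The inequality
$d_j\ge\frac16\log(j/2)$ holds for $j=1,2$, and it follows for $j\ge3$ by
induction, since $(j-2)/j\ge\frac13$. Hence
$\nu\ge q+\sum_jd_j\ge\frac16q\log q$, as claimed.

On $[\Lambda,2\Lambda]$ we have
$|F_1|\ge(\sqrt\Lambda-1)^\nu\ge\Lambda^{\nu/4}$, so
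$|F_2|\le2\Lambda^{-\nu/4}$. As $F_2(0)=1$, \eqref{eq:bern} yields
$1\le2\cdot6^n\Lambda^{-\nu/4}$. By \eqref{eq:sep},
\[
1+n\log_26\ge\frac\nu4\log_2\Lambda\ge\frac{s\log q}{48}.
\]
For $\kappa$ large, this gives $n\ge cs\log\kappa$ with an absolute constant
$c>0$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A singularly perturbed spectrum}

Let $E=[-1,0]\cup[-2\Lambda,-\Lambda]$ with $\Lambda=h/\varepsilon\ge2$, and
put $r=\lceil\log_2(2\Lambda)\rceil$. Here suitable steps can be written down
directly: $r$ steps of size $1/(2\Lambda)$, one step of size $1$, and again
$r$ steps of size $1/(2\Lambda)$. On the stiff band, each small factor is at
most $\frac12$ and the large one is at most $2^r$, so \eqref{eq:ps} holds.
The first group of small steps is the damping phase of projective integration
\cite{GK03}, and the second group plays the same role for the costate.

Method \eqref{eq:m2} then has order two and
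$4r+2=\bigo(\log(h/\varepsilon))$ stages. For $\Lambda=10^6$ this is $86$
stages, while the RKC method of \cite{AV21} needs about $1750$ to cover
$[-2\Lambda,0]$. The logarithm is necessary: for any consistent $n$-stage
method that is stable on $E$, \eqref{eq:bern} applied to $(R(z)-1)/z$ on the
stiff band gives $6^{n-1}\ge\Lambda/2$.

\subsection{A bilinear control problem}

Consider $\dot y=(\lambda+u)y$ and one step with all stage controls equal to
$u$. At $u=0$ we have $\partial y_1/\partial u=hR'(h\lambda)y_0$, whereas the
exact sensitivity $he^{h\lambda}y_0$ has modulus at most $h|y_0|$. On the
spectrum $E$ of Theorem \ref{th:lower}, every stable consistent explicit
method with at most $N_s-s$ stages has a one-step sensitivity larger than
$M^3h|y_0|$ for some $h\lambda\in E$. The obstruction thus lies in the
discrete gradient itself, and no other implementation of the costate equation
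removes it.

For $s=64$, the worst-case number of stages for double stability lies between
$322$ and $385$, for every $M\ge1$. For the initial value problem, $64$
stages suffice.

\end{document}
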